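# Termination of Tiered General Logic Programs for Moded Queries Is Decidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic termination analysis predicts whether a general logic program terminates for a moded query by inspecting finite parts of its derivations. In this paper, we decide the question exactly for a class of programs with function symbols, logical variables and recursion through negation. These *tiered* programs are simply moded with linear head parameters, never pass data to a higher tier, and take apart only an argument whose tier exceeds that of all other arguments. Queries have fresh variables in their result positions. The control is that of Prolog, and floundering counts as non-termination.

We prove (1) that the ground inputs on which a tiered program terminates form an effectively regular set, as do those on which it reaches a first answer; (2) that termination of tiered programs for moded and regularly typed queries is TOWER-complete, and elementary for each fixed number of tiers; and (3) that for arbitrary general programs with predicate arity at most $a$ and function arity at most $b$, termination is decidable if and only if $ab\le 1$. The monadic case becomes undecidable when the cut or non-ground negation is admitted. Our main tool is a characterization of depth-first search, for occur-check free programs, by an inductive comparison of two ground runs.

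## 1 Introduction

For which logic programs can termination be decided, and not only predicted? The question is usually asked for a *moded query* such as $p(\mathcal I,X)$, where $\mathcal I$ ranges over all ground terms. Shen and De Schreye [26] treat $\mathcal I$ as a special variable, run the program, and stop a derivation once it shows $r$ similar goals. They predict non-termination if no input was consumed among these goals. The method does very well on benchmarks [27], but increasing the repetition number $r$ does not make it exact. Consider the following program:

$$
\begin{array}{lll}
P_0: & p(s(X),Y)\leftarrow p(X,s(s(Y))). & C_{p_1}\\
& p(0,Y)\leftarrow q(Y,0). & C_{p_2}\\
& q(s(Y),Z)\leftarrow q(Y,f(s(Y),Z)). & C_{q_1}
\end{array}
$$

$P_0$ terminates for $p(\mathcal I,0)$, since the first argument of each predicate is ground and decreases. Algorithm 4.1 of [26] applies $C_{p_1}$ $r-1$ times and reaches $q(s^{2r-2}(0),0)$. From there it sees $r$ goals without input variables, each a subsequence of the next. So for every $r$ it answers *most likely non-terminating*.

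An exact method must deal with infinitely many inputs. For general programs it must also deal with the order of search. Prolog evaluates $\neg H$ by searching depth-first for the *first* success of $H$, and this cannot be read off from the behaviour of ground instances:

$$
P_1:\qquad p\leftarrow q(X),r(X).\qquad q(a).\qquad q(b).\qquad r(a).\qquad r(b)\leftarrow r(b).
$$

Exchanging the two facts for $q$ changes the outcome of no ground call to $q$ or $r$. Yet $\neg p$ fails finitely before the exchange and diverges after it. In general, a logical variable is instantiated piece by piece by many calls, has infinitely many possible values, and receives them in an order that depends on all these calls. Decidability of the declarative semantics therefore does not settle termination, even for monadic programs.

In this paper, we address both difficulties. Prolog reaches a first answer exactly when some successful ground run lies to the left of all divergent ground runs, where the runs may give different, possibly infinite, values to the logical variables. We show that this comparison of *two* runs has a compositional and purely inductive definition. We then introduce *tiered* programs, for which the definition can be evaluated exactly over finite sets. The result is a tree automaton that recognizes the terminating inputs.

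Tiered programs include $P_0$, $P_1$, list concatenation and splitting, reversal with an accumulator, and, after a simple rewriting, all monadic programs. They need not be stratified or well-moded. They exclude, for instance, programs that compare two unbounded inputs for equality. We show that dropping any one of the three tiering conditions makes termination undecidable.

Section 2 fixes the operational semantics and defines tiered programs. Section 3 proves the characterization. Section 4 gives the decision algorithm and the lower bounds. Section 5 discusses related work, and Section 6 lists some open problems.

## 2 Preliminaries

We use the terminology of [17]. A program $P$ is a finite sequence of general clauses, numbered in textual order. Let $\Sigma$ be a finite set of function symbols that contains those of the program and the query, and at least one constant. The set of ground terms over $\Sigma$ is $HU$.

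A *moded query* $Q$ is an atom in which some variables $I_1,\dots,I_m$ are marked as inputs. It stands for all queries obtained by replacing them with terms from $HU$. A *typed query* also restricts each $I_j$ to the language of a given finite tree automaton. We always add to $P$ the clause
$$goal(I_1,\dots,I_m)\leftarrow Q,$$
where $goal$ is new. Then only ground atoms need to be evaluated.

An *oracle* $\mu$ assigns one of $yes$, $no$, $\bot$ to each ground atom. The ordered tree $Tree_\mu(H)$ has root $\leftarrow H$ and is built by selecting left-most literals.

- A positive literal has one child for each clause whose head unifies with it. The edge is labelled with the number of the clause.
- A ground literal $\neg H'$ with $\mu(H')=no$ is deleted, along an edge labelled 1.
- A ground literal $\neg H'$ with $\mu(H')=yes$ makes the node a failure leaf.
- Any other negative literal leads, along an edge labelled 0, to a *stuck* leaf.

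A branch is *successful* if it ends in the empty goal, and *bad* if it is infinite or ends in a stuck leaf. We identify a branch with its sequence of labels. We write $\pi<\pi'$, and say that $\pi$ is to the left of $\pi'$, if the sequences differ at some position and $\pi$ has the smaller label at the first such position.

Define an oracle $\Phi(\mu)$ as follows. Its value at $H$ is $no$ if $Tree_\mu(H)$ has neither a successful nor a bad branch. It is $yes$ if some successful branch is to the left of all bad branches. Otherwise it is $\bot$. By König's lemma, an answer $yes$ or $no$ depends on a finite part of the tree that has no stuck leaf, and hence on finitely many defined values of $\mu$. So the iterates $\nu_0,\nu_1,\dots$ of $\Phi$, starting from the everywhere undefined oracle, increase to a limit $\nu$ with $\Phi(\nu)=\nu$.

**Definition 2.1** $P$ *terminates* for a ground atom $H$ if $Tree_\nu(H)$ has no bad branch. It *reaches a first answer* for $H$ if $\nu(H)=yes$, and *fails finitely* if $\nu(H)=no$. It terminates for a moded or typed query if it terminates for $goal(x)$ for every admitted tuple $x$ of inputs.

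The oracle $\nu_i$ records the Prolog evaluations that finish with negations nested fewer than $i$ deep. Thus termination means that the generalized SLDNF-tree of [26, 28], whose subsidiary trees stop at their first success, is finite and does not flounder. For non-floundering queries this is the notion used in those papers.

Next we divide the argument positions of each predicate into *parameters* and *results*, and write atoms as $p(s;t)$. The letters $s,t,u,x,z,X,Y,Z$ may denote tuples. Following [4], a clause
$$C:\quad p(s;t)\leftarrow \ell_1,\dots,\ell_n$$
is *simply moded* if the results of its body literals are pairwise distinct variables, and a result of $\ell_j$ occurs neither in $s$ nor in the parameters of $\ell_1,\dots,\ell_j$. We also require that $goal$ and all negated predicates have no results. Every program is simply moded if no results are declared.

The variables of $s$ are *received*, the results of body literals are *returned*, and all other variables of $C$ are *local*. Parameters need not be ground at call time.

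**Definition 2.2** A simply moded program is *tiered* if each argument position carries a natural number, its *tier*, such that every clause satisfies the following conditions.

- **(T1)** No variable occurs twice in $s$.
- **(T2)** If a variable is received or returned at a position of tier $k$, then all its occurrences in the clause are in positions of tier at most $k$.
- **(T3)** Each term in $s$ is a variable, with one possible exception. A parameter whose tier is strictly larger than that of every other position of $p$ may be $f(X_1,\dots,X_l)$, where $l\ge0$ and the $X_i$ are variables.

A clause that uses the exception is *decomposing*. The exceptional position is its *top* position, and the tier of that position is the tier of the clause.

There is no condition on local variables or on the call graph. The positions of $goal$ can be given the highest tier. So the only condition on $Q$ is that its results are distinct non-input variables that do not occur in its parameters. We call such a query *admissible*.

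**Example 2.1** $P_0$ is tiered, with tiers $(2,1)$ for $p$ and $(1,0)$ for $q$. So are the following definitions, with the tiers shown on the right.

$$
\begin{array}{lll}
append([\,],U;U). & append([X|Y],U;[X|Z])\leftarrow append(Y,U;Z). & (1,0;0)\\
split(U;[\,],U). & split([X|Z];[X|Y],U)\leftarrow split(Z;Y,U). & (1;0,0)\\
rev([\,],U;U). & rev([X|Y],U;Z)\leftarrow rev(Y,[X|U];Z). & (1,0;0)\\
add(0,Y;Y). & add(s(X),Y;s(Z))\leftarrow add(X,Y;Z). & (1,0;0)\\
mult(0,Y;0). & mult(s(X),Y;Z)\leftarrow mult(X,Y;U),add(Y,U;Z). & (2,1;0)
\end{array}
$$

The multiplication program of [26], which calls $add(U,Y;Z)$ instead, is not tiered.

Let $\star$ be a new constant, and let $\mathcal T$ be the set of finite and infinite trees over $\Sigma\cup\{\star\}$. It is compact in the usual metric [17]. A tree, or tuple of trees, is *proper* if it lies in $HU$.

We call a program *occur-check free* if the following holds in every $Tree_\mu(H)$, for $H$ ground and without results: whenever a selected atom and a renamed clause head have a common instance over $\mathcal T$, they unify. Function-free programs clearly have this property.

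**Lemma 2.1** *Tiered programs are occur-check free.*

**Proof:** Apt and Pellegrini [6] prove that if a definite program and goal are nicely moded and all heads are linear in their input positions, then no unification in a left-most derivation can fail by the occur-check. Simply moded programs are nicely moded, with parameters as input positions. To apply the result, regard each $\neg q$ as a new predicate defined by a fact with distinct variables. The remaining steps of the unification algorithm preserve solutions over $\mathcal T$, and a clash excludes such solutions. $\Box$

## 3 Characterizing Termination by Pairs of Ground Runs

Throughout this section, $P$ is simply moded and occur-check free. It need not be tiered. We first replace unification by a guess of the values of the local variables.

**Definition 3.1** Fix an oracle $\mu$. A *run* of a call $p(x)$, where $x$ is a tuple over $\mathcal T$, is an execution of the following nondeterministic procedure.

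1. Choose a clause $C$ with head $p(s;t)$ such that $x$ is an instance of $s$. This fixes the received variables. Choose values in $\mathcal T$ for the local variables, and emit the number of $C$.
2. Process the body from left to right.
   - For $q(u;Z)$, run the call $q(u)$ and assign the value it returns to $Z$.
   - For $\neg q(u)$ with $u$ proper and $\mu(q(u))=no$, emit 1 and continue.
   - For $\neg q(u)$ with $u$ proper and $\mu(q(u))=yes$, abandon the whole run.
   - For any other negative literal, emit 0 and stop. The whole run is then *stuck*.
3. Return the value of $t$.

A run is *successful* if it returns, *bad* if it is infinite or stuck, and *complete* in either case. Its *trace* is the sequence it emits. Runs are compared through their traces.

We also speak of the runs of a clause $C$ at $x$, which are the runs of $p(x)$ that begin with $C$, and of the runs of a suffix $R$ of a body, given values for the variables assigned before $R$. Calls, clauses at a tuple, and suffixes with such values are called *tasks*. Two tasks are *similar* if they differ only in the values.

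A trace determines which literals are pending at each moment. Hence two complete runs $\rho,\rho'$ of similar tasks satisfy exactly one of the following: $\rho<\rho'$; $\rho'<\rho$; or their traces are equal, in which case both are successful or both are bad.

**Lemma 3.1** *Let $H$ be a ground atom without results.*

*(a) Every successful (resp. bad) branch of $Tree_\mu(H)$ is the trace of a successful (resp. bad) run of $H$.*

*(b) The trace of a successful (resp. bad) run of $H$ is a successful (resp. bad) branch of $Tree_\mu(H)$, or lies to the right of a bad branch.*

**Proof:** The *equations* of a trace equate each selected positive atom, as written in its copy of a clause, with the head of the fresh clause copy applied to it. By occur-check freeness and induction, a node has a child for clause $C$ exactly when the extended equations are solvable in $\mathcal T$. Their solutions are the instances over $\mathcal T$ of the accumulated unifier.

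(a) For a finite branch, replace all variables left free by the unifier with $\star$. For an infinite branch, the solution sets of its prefixes are nonempty, closed and decreasing, so by compactness they have a common element. In both cases, let the run choose its local values according to this solution. A negative literal that is ground when selected has the same value in the run. A non-ground one ends the branch, and contains $\star$ in the run, which is therefore stuck too.

(b) A finite initial part of a run assigns all variables of its clause copies, except the results of calls that have not returned. Give the value $\star$ to the results of calls not yet started. Then, from the innermost pending call outwards, give the results of each pending call the value of the result tuple in the head of its clause. This solves the equations of the trace so far.

The tree can therefore follow every positive step of the run. It also follows every negative step at which its own literal is ground. At the first non-ground negative literal, reached along $\pi$ say, the tree has the bad branch $\pi0$. The trace of the run is then $\pi0$ or begins with $\pi1$. $\Box$

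**Example 3.1** For the clause $p(f(X))\leftarrow p(X)$, the call $p(\tau)$ has a bad run only if $\tau$ is the infinite tree $f(f(\cdots))$. A local variable can take this value, but an input cannot. This corresponds to the condition on infinite chains of substitutions in [26].

To compose runs, we use three *postconditions*: sets $A$ and $B$ of result tuples, and a set $K$ of pairs of result tuples. When there are no results, we write $true$ and $false$ for the two possible postconditions.

**Definition 3.2** A task *reaches* $A$ if one of its runs returns a value in $A$. It is *confined to* $B$ if all its complete runs are successful and return values in $B$.

Let $\rho$ be a run that returns some $z\in A$, and let $\rho'$ be a complete run of a similar task. Then $\rho$ *answers* $\rho'$ if one of the following holds:

- $\rho<\rho'$;
- $\rho'<\rho$, and $\rho'$ returns a value in $B$;
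- the traces are equal, and $\rho'$ returns some $z'$ with $(z,z')\in K$.

A task *strongly leads* a similar task if one of its runs, returning a value in $A$, answers all complete runs of the second task. It *weakly leads* the second task if it reaches $A$ and each complete run of the second task is answered by one of its runs.

**Lemma 3.2** *Let $H$ be a ground atom without results.*

1. *$Tree_\mu(H)$ has no bad branch if and only if $H$ is confined to $true$.*
2. *$\Phi(\mu)(H)=no$ if and only if $H$ is confined to $false$.*
3. *For $A=B=K=true$, the following are equivalent: $\Phi(\mu)(H)=yes$; $H$ strongly leads itself; $H$ weakly leads itself.*

**Proof:** Parts 1 and 2 are immediate from Lemma 3.1. In part 3, a successful run answers every successful run, and answers a bad run exactly when it is to the left of it.

Suppose that a successful branch is to the left of all bad branches. By Lemma 3.1, it is the trace of a successful run to the left of all bad runs. So $H$ leads itself strongly, and hence weakly.

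Suppose that $H$ weakly leads itself. If the tree has no bad branch, a successful run gives a successful branch, and we are done. Otherwise the tree, being finitely branching, has a left-most bad branch $\pi$. This is the trace of a bad run, so some successful run is to the left of $\pi$. That run is not to the right of any bad branch. By Lemma 3.1(b), its trace is a successful branch. $\Box$

We now define counterparts of these notions that mention neither runs nor oracles. For each clause $C$ we introduce three relations
$$\mathsf S_C(x;A),\qquad \mathsf T_C(x';B),\qquad \mathsf L_C(x,x';A,B,K).$$
In the following abbreviations, $C$ and $D$ range over the clauses for $p$, and $q$ has no results.

$$
\begin{aligned}
\mathsf S_p(x;A)&=\bigvee_C \mathsf S_C(x;A),\\
\mathsf T_p(x';B)&=\bigwedge_C \mathsf T_C(x';B),\\
\mathsf L_p(x,x';A,B,K)&=\bigvee_C\Big[\bigwedge_{D<C}\mathsf T_D(x';B)\ \wedge\ \Big(\mathsf L_C(x,x';A,B,K)\vee\big(\mathsf S_C(x;A)\wedge \mathsf T_C(x';\emptyset)\big)\Big)\Big],\\
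\mathsf{no}_q(u)&=proper(u)\wedge \mathsf T_q(u;false),\\
\mathsf{yes}_q(u)&=proper(u)\wedge \mathsf L_q(u,u;true,true,true).
\end{aligned}
$$

Let $C$ have head $p(s;t)$, and let a prime denote a second copy of its variables. For each suffix $R$ of its body we define formulas $\mathsf S[R]$, $\mathsf T[R]$ and $\mathsf L[R]$. They use the unprimed variables, the primed variables, and both, respectively. For the empty suffix $\varepsilon$,
$$\mathsf S[\varepsilon]=A(t),\qquad \mathsf T[\varepsilon]=B(t'),\qquad \mathsf L[\varepsilon]=A(t)\wedge K(t,t').$$
For a suffix that begins with a positive literal,
$$
\begin{aligned}
\mathsf S[q(u;Z),R]&=\mathsf S_q(u;\{Z:\mathsf S[R]\}),\\
\mathsf T[q(u;Z),R]&=\mathsf T_q(u';\{Z':\mathsf T[R]\}),\\
\mathsf L[q(u;Z),R]&=\mathsf L_q(u,u';\{Z:\mathsf S[R]\},\{Z':\mathsf T[R]\},\{(Z,Z'):\mathsf L[R]\}).
\end{aligned}
$$
For a suffix that begins with a negative literal,
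$$
\begin{aligned}
\mathsf S[\neg q(u),R]&=\mathsf{no}_q(u)\wedge \mathsf S[R],\\
\mathsf T[\neg q(u),R]&=\mathsf{yes}_q(u')\vee(\mathsf{no}_q(u')\wedge \mathsf T[R]),\\
\mathsf L[\neg q(u),R]&=\mathsf{no}_q(u)\wedge\big((\mathsf{yes}_q(u')\wedge \mathsf S[R])\vee(\mathsf{no}_q(u')\wedge \mathsf L[R])\big).
\end{aligned}
$$

**Definition 3.3** $\mathsf S_C$, $\mathsf T_C$ and $\mathsf L_C$ are the least relations that are monotone in their postconditions and closed under the following rules. Here $R_C$ is the body of $C$, $Y$ is the tuple of its local variables, and all variables range over $\mathcal T$.

$$
\begin{array}{lcll}
\mathsf S_C(s;A)&\Leftarrow&\exists Y\ \mathsf S[R_C] &\qquad(1)\\
\mathsf T_C(s';B)&\Leftarrow&\forall Y'\ \mathsf T[R_C] &\qquad(2)\\
\mathsf L_C(s,s';A,B,K)&\Leftarrow&\exists Y\,\forall Y'\ \mathsf L[R_C] &\qquad(3)\\
\mathsf T_C(x';B)&\Leftarrow& x'\text{ is not an instance of }s &\qquad(4)
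\end{array}
$$

All relations occur positively, even if $P$ has recursion through negation. So the least relations exist. The next two lemmas place $\mathsf L$ between strong and weak leading.

**Lemma 3.3** *Take runs relative to $\nu$. If $\mathsf S_p(x;A)$, then $p(x)$ reaches $A$. If $\mathsf T_p(x';B)$, then $p(x')$ is confined to $B$. If $\mathsf L_p(x,x';A,B,K)$, then $p(x)$ weakly leads $p(x')$.*

**Proof:** Reinterpret $\mathsf S_C$, $\mathsf T_C$ and $\mathsf L_C$ as "$C$ at $x$ reaches $A$", "$C$ at $x'$ is confined to $B$" and "$C$ at $x$ weakly leads $C$ at $x'$". These relations are monotone in the postconditions. It suffices to show that they satisfy the three implications of the lemma and are closed under the rules.

The implications for $\mathsf S_p$ and $\mathsf T_p$ are clear. Suppose that $\mathsf L_p$ holds through clause $C$. In both alternatives, some run $\rho$ of $C$ at $x$ returns a value in $A$. Let $\rho'$ be a complete run of $p(x')$, beginning with clause $D$.

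- If $D>C$, then $\rho<\rho'$.
- If $D<C$, then $\rho'<\rho$, and $\rho'$ returns a value in $B$ by $\mathsf T_D(x';B)$.
- If $D=C$, then $\mathsf T_C(x';\emptyset)$ is false. So $\mathsf L_C$ holds and provides an answer to $\rho'$.

Thus $p(x)$ weakly leads $p(x')$. By Lemma 3.2 and $\Phi(\nu)=\nu$, it follows that $\mathsf{no}_q(u)$ implies $\nu(q(u))=no$, and $\mathsf{yes}_q(u)$ implies $\nu(q(u))=yes$.

We now show, by induction on a suffix, that its three formulas imply reaching, confinement and weak leading, respectively. The empty suffix is clear. For a negative first literal, the formulas ensure that each run concerned passes the literal or, on the primed side, is abandoned there. The claim then follows from the induction hypothesis. For a suffix $q(u;Z),R$, the claims for $\mathsf S$ and $\mathsf T$ follow by concatenating runs, and so does the reaching part of the claim for $\mathsf L$.

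It remains to answer a complete primed run $\rho'$ of this suffix. It begins with a complete run $\rho_1'$ of $q(u')$. This is answered by a run $\rho_1$ of $q(u)$ whose value satisfies $\mathsf S[R]$. So $\rho_1$ extends to a run $\rho$ with value in $A$.

- If $\rho_1<\rho_1'$, then $\rho<\rho'$.
- If $\rho_1'<\rho_1$, then $\rho_1'$ returns a value satisfying $\mathsf T[R]$. So $\rho'$ returns a value in $B$, and $\rho'<\rho$.
- If the traces are equal, the two values satisfy $\mathsf L[R]$. So the rest of $\rho'$ is answered by some run $\rho_2$ of $R$, and $\rho_1\rho_2$ answers $\rho'$.

Finally, a run of a clause consists of a choice of local values followed by a run of the body. This gives closure under (1)–(3). In the situation of rule (4), the clause has no runs. $\Box$

Call an oracle $\mu$ *derivable* if, for predicates $q$ without results, $\mu(q(u))=yes$ implies $\mathsf{yes}_q(u)$ and $\mu(q(u))=no$ implies $\mathsf{no}_q(u)$.

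**Lemma 3.4** *Take runs relative to a derivable oracle. For calls, clauses and suffixes alike:*

*(i) reaching $A$ implies the corresponding $\mathsf S$-formula;*

*(ii) confinement to $B$ implies the corresponding $\mathsf T$-formula.*

*Moreover, (iii) if $p(x)$ strongly leads $p(x')$, then $\mathsf L_p(x,x';A,B,K)$.*

**Proof:** (i) Use induction on the length of the successful run. Its local values are the witnesses in rule (1), and each negative literal that it passes satisfies $\mathsf{no}$ by derivability.

(ii) We first prove the following statement by induction on a suffix.

($*$) *If the suffix is confined to $B$, and (ii) holds for all calls that its own literals can make, then its $\mathsf T$-formula holds.*

The empty suffix is clear. A negative first literal cannot be stuck. By derivability, either $\mathsf{yes}$ holds for it, or $\mathsf{no}$ holds and the rest is confined to $B$. For a suffix $q(u;Z),R$, the call $q(u')$ has no bad run, and $R$ is confined to $B$ after each value that this call returns. By induction, the call is confined to $\{Z':\mathsf T[R]\}$, and the assumption on calls applies. This proves ($*$).

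Now consider the calls that have no bad run. Every call made directly by one of them again has no bad run. There is no infinite chain of such direct calls, since it would yield an infinite run. Well-founded induction, using ($*$) and rules (2) and (4), therefore proves (ii) for calls. Then ($*$) and the same rules prove it for all suffixes and clauses.

(iii) Use induction on the length of the leading run $\rho$. Let $\rho$ begin with clause $C$. For $D<C$, every complete run of $D$ at $x'$ is to the left of $\rho$ and so returns a value in $B$. By (ii), $\mathsf T_D(x';B)$ holds. If $x'$ is not an instance of the parameters of $C$, then (i) and rule (4) give $\mathsf S_C(x;A)\wedge\mathsf T_C(x';\emptyset)$, and we are done.

Otherwise we apply rule (3). Give $Y$ the values chosen by $\rho$, and give $Y'$ arbitrary values. The rest of $\rho$ answers every complete primed run of the body. So it suffices to prove the following by induction on a suffix: if the part $\sigma$ of $\rho$ that executes the suffix answers all its complete runs under some primed values, then its $\mathsf L$-formula holds for those values.

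For the empty suffix, both traces are empty, so $A(t)$ and $K(t,t')$ hold.

For $\neg q(u),R$, the run $\sigma$ emits 1, so $\mathsf{no}_q(u)$ holds. The primed side is not stuck, since that would be a bad run to the left of $\sigma$. If the oracle says $yes$ on the primed side, use derivability and (i). If it says $no$, use derivability and the induction hypothesis for $R$.

For $q(u;Z),R$, write $\sigma=\sigma_1\sigma_2$, where $\sigma_1$ is the run of $q(u)$. By (i), its value satisfies $\mathsf S[R]$. Let $\sigma_1'$ be a complete run of $q(u')$.

- If $\sigma_1'<\sigma_1$, then every complete run of the suffix that begins with $\sigma_1'$ is to the left of $\sigma$, and so returns a value in $B$. Hence $\sigma_1'$ is not bad, and by (ii) its value satisfies $\mathsf T[R]$.
- If the traces are equal, then $\sigma_2$ answers every complete continuation of $\sigma_1'$. By induction on the suffix, the two returned values satisfy $\mathsf L[R]$.
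- If $\sigma_1<\sigma_1'$, nothing is required.

So $q(u)$ strongly leads $q(u')$, through $\sigma_1$, for the three postconditions in $\mathsf L[q(u;Z),R]$. As $\sigma_1$ is shorter than $\rho$, this formula holds. $\Box$

We can now state the characterization.

**Theorem 3.5 (Characterization of termination)** *Let $P$ be simply moded and occur-check free, and let $q(u)$ be a ground atom without results. Then:*

1. *$P$ terminates for $q(u)$ if and only if $\mathsf T_q(u;true)$;*
2. *$P$ reaches a first answer for $q(u)$ if and only if $\mathsf{yes}_q(u)$;*
3. *$P$ fails finitely for $q(u)$ if and only if $\mathsf{no}_q(u)$.*

**Proof:** ($\Longleftarrow$) Apply Lemmas 3.3 and 3.2.

($\Longrightarrow$) The oracle $\nu_0$ is derivable. If $\mu$ is derivable, so is $\Phi(\mu)$, by Lemmas 3.2 and 3.4. Hence every $\nu_i$ is derivable, and so is $\nu$. This gives parts 2 and 3. Part 1 follows from the same two lemmas applied to $\nu$. $\Box$

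**Example 3.2** For $P_1$, rule (3) asks for a value of $X$ that works against every value of $X'$. Take $X=a$. If $X'=a$, both sides use $q(a)$ and then $r(a)$. If $X'\ne a$, the first fact for $q$ does not match $X'$, and the second alternative in $\mathsf L_q$ applies. So $\mathsf{yes}_p$ holds. After the two facts are exchanged, $q(b)$ is an earlier clause. For $X'=b$ we then need $\mathsf T_r(b;true)$, which is false.

## 4 Deciding Termination of Tiered Programs for Moded Queries

### 4.1 A Decision Algorithm

Let $P$ be tiered, with tiers $0,\dots,\kappa$. The relations of Definition 3.3 range over trees and over sets of trees. We replace each tree by a finite *profile*, which records how every decomposing clause behaves when that tree is in its top position. By (T3), this behaviour is a function of data of lower tiers only, so profiles can be defined by induction on the tier.

We define finite lattices $U_k$, for single trees, and $V_k$, for pairs of trees. All products and function spaces are ordered pointwise. The *abstract arguments* of $\mathsf S_C$, $\mathsf T_C$ and $\mathsf L_C$ are as follows.

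- A parameter of tier $j$ is replaced by an element of $U_j$. In $\mathsf L_C$, the two copies of a parameter are together replaced by one element of $V_j$.
- If the results have tiers $j_1,\dots,j_l$, then $A$ and $B$ are replaced by monotone Boolean functions on $U_{j_1}\times\dots\times U_{j_l}$. Likewise, $K$ is replaced by a monotone Boolean function on $V_{j_1}\times\dots\times V_{j_l}$.

For a decomposing clause $C$, a *section* of one of its three relations is a monotone Boolean function of all abstract arguments except the top one.

**Definition 4.1** Let $C$ range over the decomposing clauses of tier at most $k$.

- An element of $W_k$ consists of one section of $\mathsf L_C$ for each $C$.
- An element $a$ of $U_k$ consists of a bit, one section of $\mathsf S_C$ and one of $\mathsf T_C$ for each $C$, and an element $w(a)$ of $W_k$.
- $V_k=U_k\times W_k\times U_k$.

For $a\in U_k$, put $\Delta a=(a,w(a),a)\in V_k$.

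For $j\le k$, an element of tier $k$ is projected to tier $j$ by forgetting sections. We leave these projections implicit.

A *table* $\Theta$ assigns a monotone Boolean function to each of the rules (1)–(3) of each clause. The arguments of this function are the abstract postconditions and a value for each received variable. The value lies in $U_j$ for rules (1) and (2) and in $V_j$ for rule (3), where $j$ is the tier at which the variable is received. The tables form a finite lattice.

A table interprets each $l$-ary symbol $f\in\Sigma\cup\{\star\}$ by three monotone operations at every tier.

- $f^W:V_k^l\to W_k$. If the top pattern of $C$ is $f(X_1,\dots,X_l)$, the section for $C$ in $f^W(b_1,\dots,b_l)$ is the table's function for rule (3), with each $X_i$ fixed to $b_i$. If the pattern has another root symbol, the section is constantly 0.
- $f^U:U_k^l\to U_k$. The $\mathsf S$- and $\mathsf T$-sections of $f^U(a_1,\dots,a_l)$ are obtained in the same way from rules (1) and (2). If the pattern has another root symbol, they are constantly 0 and constantly 1, respectively. The $W_k$-part is $f^W(\Delta a_1,\dots,\Delta a_l)$. The bit is 1 exactly when $f\ne\star$ and all $a_i$ have bit 1.
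- $f^V:V_k^l\to V_k$. Its middle component is $f^W$. Its two outer components are $f^U$ applied to the corresponding outer components of the arguments.

These operations commute with projections.

The *profile* $\alpha(\tau)\in U_k$ of a tree and the profile
$$\beta(\tau,\tau')=(\alpha(\tau),\omega(\tau,\tau'),\alpha(\tau'))\in V_k$$
of a pair of trees are given by the least simultaneous solution of
$$
\begin{aligned}
\alpha(f(\tau_1,\dots,\tau_l))&=f^U(\alpha(\tau_1),\dots,\alpha(\tau_l)),\\
\omega(f(\tau_1,\dots,\tau_l),f(\tau_1',\dots,\tau_l'))&=f^W(\beta(\tau_1,\tau_1'),\dots,\beta(\tau_l,\tau_l')),\\
\omega(\tau,\tau')&=\text{the least element of }W_k\text{, if the roots differ.}
\end{aligned}\tag{5}
$$
This solution is the limit of the iteration that starts from the least elements. Since the lattices are finite, the iterates are eventually constant at each tree and each pair. Every iterate satisfies $\beta(\tau,\tau)=\Delta\alpha(\tau)$, so the limit does too. Every proper tree has bit 1.

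**Definition 4.2** Given a table, the formulas of Section 3 are *evaluated abstractly* as follows.

- Variables hold $U$-values. In an $\mathsf L$-formula, a variable and its primed copy jointly hold a $V$-value, whose outer components are their individual values.
- A term is evaluated with the operations $f^U$, and a pair $(u,u')$ of copies of a term with the operations $f^V$. This is done at the tier of the term's position, which is possible by (T2). The pair $(u,u)$ in $\mathsf{yes}_q(u)$ gets $\Delta$ of the value of $u$.
- The test $proper$ reads the bits. A postcondition is applied as a function. A set expression becomes the Boolean function defined by its formula.
- If $C$ is decomposing, an atom $\mathsf S_C$, $\mathsf T_C$ or $\mathsf L_C$ is evaluated by the section stored in its top argument; for $\mathsf L_C$ this is taken from the middle component. If $C$ is not decomposing, the atom is looked up in the table.
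- Quantifiers still range over $\mathcal T$. A quantified variable, or pair of variables, holds the profile at tier $\kappa$ of the chosen tree or pair.

Let $\Gamma(\Theta)$ be the table obtained by abstractly evaluating the right-hand sides of (1)–(3).

All operations used here, including $\alpha$ and $\beta$, are monotone in the table and in their abstract arguments. So $\Gamma$ is a monotone map on tables. Let $\Theta^*$ be its least fixed point.

**Lemma 4.1** *Let $q$ have no results. Each of $\mathsf T_q(x;true)$, $\mathsf{yes}_q(x)$ and $\mathsf{no}_q(x)$ holds if and only if it is abstractly true at $\alpha(x)$ under $\Theta^*$.*

**Proof:** ($\Longrightarrow$) Use the profiles given by $\Theta^*$. An abstract postcondition *covers* a concrete one if it is 1 at the profile of each member. Reinterpret $\mathsf S_C$, $\mathsf T_C$ and $\mathsf L_C$ as follows: a concrete atom holds if the abstract atom is true at the profiles of its parameters for all covering postconditions. These relations are monotone in the postconditions.

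We claim that a formula true in this interpretation is abstractly true at the profiles of its variables, for all covering postconditions. The proof is by induction on the formula. By (5) and $\beta(\tau,\tau)=\Delta\alpha(\tau)$, each term or pair of terms evaluates to its profile. This settles postcondition atoms and $proper$. For a set expression, the induction hypothesis says that its abstract value covers its concrete value. The claim for relation atoms then holds by definition. Connectives and quantifiers have the same meaning on both sides.

Suppose that the right-hand side of one of (1)–(3) holds. By the claim and $\Gamma(\Theta^*)=\Theta^*$, the table entry at the profiles of the received variables is 1 for all covering postconditions. This entry is the abstract value of the left-hand side; for a decomposing clause, this follows from (5) and the definitions of $f^U$ and $f^W$. So the left-hand side holds.

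By (T1) and (T3), rule (4) applies only when $C$ is decomposing and the top argument has a different root symbol. The $\mathsf T$-section is then constantly 1. Thus the new relations are closed under all rules and contain the least ones. The claim now gives the implication.

($\Longleftarrow$) Now let $\mathsf S_C$, $\mathsf T_C$ and $\mathsf L_C$ be the least relations. By induction on the tier, we define when an abstract object *describes* a concrete one.

- An abstract postcondition describes a concrete one if, whenever it is 1 at a tuple of abstract values, everything described by that tuple belongs to the concrete postcondition.
- A section describes a tree (a pair of trees, for $\mathsf L_C$) if the following holds. Whenever the section is 1 at abstract arguments that describe concrete ones, the relation holds at those concrete arguments with the tree or pair in the top position.
- An element of $W_k$ describes a pair if all its sections do.
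- $a\in U_k$ describes $\tau$ if its $\mathsf S$- and $\mathsf T$-sections do, $w(a)$ describes $(\tau,\tau)$, and its bit is 1 only if $\tau$ is proper.
- $(a,w,a')$ describes $(\tau,\tau')$ if its components describe $\tau$, $(\tau,\tau')$ and $\tau'$, respectively.

By (T3), the condition on a section refers only to lower tiers. Projections and $\Delta$ preserve description, and the least elements describe everything.

Call a table *safe* if, whenever an entry is 1 at arguments that describe concrete ones, the left-hand side of the corresponding rule holds for those concrete values. The zero table is safe.

Let $\Theta$ be safe. If each $a_i$ describes $\tau_i$, then $f^U(a_1,\dots,a_l)$ describes $f(\tau_1,\dots,\tau_l)$, and likewise for $f^W$ and $f^V$. Indeed, the sections taken from the table are justified by safety, and the constant $\mathsf T$-sections by rule (4). By induction on the iteration of (5), profiles describe their trees and pairs.

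Induction on formulas now shows that a formula that is abstractly true, at values describing concrete ones, is true at those concrete values. For a set expression, the induction hypothesis says exactly that its abstract value describes its concrete value. A relation atom is then handled by the definition of description if its clause is decomposing, and by safety otherwise. Quantifiers are handled by the statement about profiles. The other cases are immediate.

By rules (1)–(3), $\Gamma(\Theta)$ is therefore safe. Since $\Theta^*$ is reached in finitely many steps, it is safe, and the statement about formulas gives the implication. $\Box$

Abstract evaluation still quantifies over infinite trees. The next lemma removes this obstacle.

**Lemma 4.2** *$\Theta^*$ is computable in time bounded by a tower of exponentials of height $O(\kappa+1)$ in the size $n$ of the input.*

**Proof:** By Definition 4.1, $|V_k|$ is at most a fixed number of exponentials above $n+|V_{k-1}|$, or above $n$ when $k=0$. The number of tables is at most a fixed number of exponentials above $n+|V_\kappa|$. So it suffices to compute one entry of $\Gamma(\Theta)$ in time elementary in $n+|V_\kappa|$.

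Body formulas have no quantifiers and can be evaluated directly. For rule (3), it then remains to decide a statement
$$\exists\tau_1\dots\tau_l\ \forall\tau_1'\dots\tau_l'\quad(\beta(\tau_1,\tau_1'),\dots,\beta(\tau_l,\tau_l'))\in M,\tag{6}$$
where $M\subseteq V_\kappa^l$ is given. Rules (1) and (2) are the special cases in which $M$ depends only on the left or only on the right components.

Let $d\ge2$ bound the arities in $\Sigma$. A labelling of the full $d$-ary tree by $\Sigma\cup\{\star\}$ denotes an element of $\mathcal T$ at every node, if children beyond the arity of a label are ignored. Every element of $\mathcal T$ arises at the root in this way.

Given two such labellings, label each node by the profile of the pair of trees that it denotes. This is the least $V_\kappa$-labelling that satisfies the local equations (5). Satisfying local equations, and being least among the labellings that do so, are expressible in monadic second-order logic. Hence (6) is a monadic second-order sentence about the full $d$-ary tree, and its truth is decidable by Rabin's theorem [23]. The sentence has elementary size and a fixed number of quantifier alternations, so its translation into tree automata decides it in elementary time. $\Box$

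**Algorithm 4.1** Deciding termination of a tiered program for an admissible moded or typed query.

1. Starting from the zero table, apply $\Gamma$ until $\Theta^*$ is reached.
2. Generate all profiles of terms in $HU$ by applying the operations $f^U$, for $f\in\Sigma$, until no new profile appears. Keep one witness term for each. For a typed input, do this in the product with its automaton and keep the profiles of accepted terms.
3. Evaluate $\mathsf T_{goal}(a_1,\dots,a_m;true)$ abstractly for all tuples of these profiles. If it is always true, return *terminating*. Otherwise return *non-terminating*, with the witness terms of a tuple at which it is false.

Call a subset of $HU^m$ *regular* if it is a finite union of products of regular tree languages. The following is our main result.

**Theorem 4.3** *Let $P$ be a tiered program and $Q$ an admissible moded query.*

1. *The sets of inputs for which $P$ terminates, reaches a first answer, and fails finitely are regular, and automata for them are computable.*
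2. *Algorithm 4.1 decides termination of $P$ for $Q$, also when the inputs are restricted to regular types. Its running time is a tower of exponentials whose height is linear in the number of tiers.*

**Proof:** By Lemma 2.1, Theorem 3.5 and Lemma 4.1, each of the three properties of $goal(\tau_1,\dots,\tau_m)$ is a function of $\alpha(\tau_1),\dots,\alpha(\tau_m)$ that can be computed from $\Theta^*$. By (5), the restriction of $\alpha$ to $HU$ is computed by the deterministic tree automaton with states $U_\kappa$ and transitions $f^U$. Lemma 4.2 gives effectiveness and the time bound. $\Box$

**Remark:** Part 1 yields the exact termination condition of a predicate on ground parameters, with its results left free. Applying part 2 to each choice of input positions among the parameters yields all its terminating modes of this form.

### 4.2 Lower Bounds and the Limits of Decidability

The tower in Theorem 4.3 cannot be avoided. TOWER is the class of problems decidable in time bounded by a tower of exponentials of elementary height. Completeness refers to elementary reductions [25].

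**Theorem 4.4** *Termination of tiered programs for admissible moded queries is TOWER-complete. The same holds for typed queries.*

**Proof:** Membership follows from Theorem 4.3, after renumbering the tiers consecutively.

Star-free expressions over $\{a,b\}$ are built from the letters and the empty word $\varepsilon$ by union, concatenation and complement. Their equivalence problem is TOWER-complete [30, 25]. By taking symmetric differences, so is their emptiness problem.

Represent words as terms over unary symbols $a,b$ and a constant $nil$. Given an expression $E_0$, take the following clauses for $\varepsilon$ and for the subexpressions of $E_0$. Here $c\in\{a,b\}$, and $k$ is the size of $EF$.

$$
\begin{array}{ll}
m_\varepsilon(nil). & m_c(c(X))\leftarrow m_\varepsilon(X).\\
m_{E\cup F}(X)\leftarrow m_E(X). & m_{E\cup F}(X)\leftarrow m_F(X).\\
m_{\overline E}(X)\leftarrow\neg m_E(X). & m_{EF}(X)\leftarrow split_k(X;Y,Z),m_E(Y),m_F(Z).\\
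split_k(X;nil,X). & split_k(c(X);c(Y),Z)\leftarrow split_k(X;Y,Z).\\
main(X)\leftarrow m_{E_0}(X),loop. & loop\leftarrow loop.
\end{array}
$$

Let the tier of the parameter of $m_E$ be the size of $E$, where $\varepsilon$ and the letters have size 1. Give $main$ the tier of $m_{E_0}$, and give $split_k$ the tiers $(k;k-1,k-1)$. The program is tiered.

By induction on $E$, for every word $w$ the call $m_E(w)$ terminates, and it succeeds exactly when $w$ is in the language of $E$. So the program terminates for $main(\mathcal I)$ exactly when the language of $E_0$ is empty. $\Box$

**Theorem 4.5** *If any one of (T1), (T2), (T3) is dropped, termination is undecidable, even for definite programs and ground queries.*

**Proof:** It is undecidable whether a deterministic two-counter machine halts from empty counters [20]. Represent a configuration by $p_i(s^x(0),s^y(0))$, and use the query $p_1(0,0)$. We show the clauses for the first counter; those for the second are symmetric. An increment and the zero branch of a test are expressed by
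$$p_i(X,Y)\leftarrow p_j(s(X),Y).\qquad\quad p_i(X,Y)\leftarrow zero(X),p_j(X,Y).\qquad\quad zero(0).$$
These clauses are tiered, with all positions at tier 1. The decrementing branch of a test can be expressed in each of three ways.

- $p_i(X,Y)\leftarrow eq(X,s(Z)),p_k(Z,Y)$, with the fact $eq(X,X)$. This violates only (T1).
- $p_i(X,Y)\leftarrow pred(X;Z),p_k(Z,Y)$, with the fact $pred(s(X);X)$ at tiers $(1;0)$. This violates only (T2).
- $p_i(s(X),Y)\leftarrow p_k(X,Y)$. This violates only (T3).

In each case the program terminates exactly when the machine halts. $\Box$

We obtain a complete classification by arities, which refers to neither tiers nor results.

**Theorem 4.6** *Fix $a,b\ge0$. Consider all general programs and moded queries whose predicates have arity at most $a$ and whose function symbols have arity at most $b$. Termination is decidable for this class if and only if $ab\le1$. In that case it is decidable in elementary time.*

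**Proof:** Declare no results. If $b=0$, then $\mathcal T$ is finite, so the relations of Definition 3.3 can be computed by iteration, and Theorem 3.5 applies. If $a=0$, the program is tiered.

Let $a=b=1$. As long as some clause $C$ has the form $p(f(t))\leftarrow R$ with $t$ not a variable, replace it in place by
$$p(f(X))\leftarrow p_C(X).\qquad\quad p_C(t)\leftarrow R.$$
Here $p_C$ is new. This divides a resolution step with $C$ into two consecutive steps, and may add branches that fail at once. It preserves the successful and bad branches and their order. The final program is tiered with a single tier, so Theorem 4.3 applies.

If $ab\ge2$, then $a\ge2$ and $b\ge1$, or $a\ge1$ and $b\ge2$. The third encoding in the proof of Theorem 4.5 covers the first case. Replacing each atom $p_i(u,v)$ in it by $p_i(pair(u,v))$ covers the second. $\Box$

The monadic case $a=b=1$ depends on negation being applied only to ground atoms.

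**Theorem 4.7** *Termination of monadic programs for concrete queries is undecidable if non-ground negative literals are executed by negation as failure, or if the cut is allowed.*

**Proof:** A 2-tag system repeatedly appends to its word a word $w_d$ determined by the first letter $d$, and deletes the first two letters. It stops if fewer than two letters remain or if $d$ has no production. Its halting problem is undecidable [10].

Represent the word $d_1\cdots d_n$ by the open term $d_1(\cdots d_n(Y)\cdots)$. Let $c$ be a constant, and let $d,e$ range over the letters. Take the following clauses, with one clause for $read$ for each production $w_d=e_1\cdots e_k$.

$$
\begin{array}{ll}
free(c). & bound(X)\leftarrow\neg free(X).\\
put_e(X)\leftarrow\neg bound(X),is_e(X). & is_e(e(Y)).\\
put_e(X)\leftarrow bound(X),skip_e(X). & skip_e(d(X))\leftarrow put_e(X).\\
run(X)\leftarrow bound(X),read(X). & drop(d(X))\leftarrow run(X).
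\end{array}
$$
$$read(d(X))\leftarrow bound(X),put_{e_1}(X),\dots,put_{e_k}(X),drop(X).$$

On an open word, $bound$ succeeds exactly when the word is nonempty, and it binds nothing. So $put_e$ terminates with a single answer, which appends $e$ at the open end. Each round through $run$ performs one step of the tag system. Hence $run(w)$ terminates exactly when the system halts on $w$.

With the cut, replace each $\neg q(X)$ by $not_q(X)$, defined by $not_q(X)\leftarrow q(X),!,fail$ followed by the fact $not_q(X)$. $\Box$

## 5 Related Work

Generalized SLDNF-trees, with subsidiary trees cut at their first success, come from [28]. Shen and De Schreye [26] use them for moded queries and list typed queries as an open problem. The journal version [27] assumes that no selected negative literal contains an input variable. Both algorithms give predictions in general. Theorem 4.3 gives exact answers for tiered programs, including typed queries and negation applied to inputs. Static methods give proof obligations for termination [5] or sufficient conditions for non-termination [22]. They apply to programs outside our class, but are not decision procedures.

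The classical decidability results for termination with function symbols concern a single binary clause. Halting is decidable for a ground goal [24] and for a linear goal [11], and undecidable for an arbitrary goal [12]. These results are incomparable with ours: they allow arbitrary heads, but only one clause and no negation.

For monadic programs, the least Herbrand model of a definite program is regular [18, 19], and Haykazyan [15] proves that Clark's completion semantics is decidable. Definite tiered programs with one tier and no results belong to the class $\mathcal H_1$ of Nielson, Nielson and Seidl [21], whose least models are also regular. These semantics do not depend on the order of clauses. We know of no earlier decision procedure for termination of monadic general programs under Prolog's control.

Baudinet [8], Andrews [2, 3] and Elbl [13] give semantics that account for depth-first search. Andrews calls reaching a first answer or failing *depth-first termination*. Our relations $\mathsf S$ and $\mathsf T$ are the usual angelic and demonic weakest preconditions, and are close to Stärk's success, failure and termination operators [29]. Infinite trees are a standard model of infinite derivations [17], and reasoning about two copies of a program is familiar from self-composition [7]. What we add is the relation $\mathsf L$, which captures the order of search without sequences of answer substitutions and thereby admits finite profiles.

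The idea of tiers is borrowed from ramified recursion [9, 16], although here it does not guarantee termination. Representing data by their behaviour on finite function spaces is a known technique for macro tree transducers [14] and higher-order recursion schemes [1]. For termination of definite programs only $\mathsf T$ is needed, and Section 4.1 is then close to those constructions. Profiles of pairs and the alternating quantifiers over infinite trees are needed for first answers, and hence for negation.

## 6 Conclusion and Future Work

We have characterized termination, finite failure and the reaching of a first answer, for occur-check free general programs, by a single positive inductive definition. For tiered programs this definition has an exact finite model. Their terminating inputs are therefore effectively regular, and termination for admissible moded and typed queries is TOWER-complete. As a consequence, we have determined all arity bounds under which termination of general programs is decidable.

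Some questions remain. We have not determined the exact complexity for a fixed number of tiers, in particular for monadic programs, and Algorithm 4.1 is not practical as it stands. A useful implementation would have to compute only the table entries that a query demands. Theorem 4.5 also leaves room for controlled exceptions to tiering, such as passing a recursive result to $append$ in naive reverse. Finally, the algorithm could be combined with dynamic prediction, so that the tiered parts of a program are decided and only the rest is predicted.
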